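# An Exact Convex Formulation of Planar Two-Phase Mumford-Shah Segmentation under a Narrow, Smooth, Compactly Supported Blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the two-phase piecewise constant Mumford-Shah model, with fixed gray levels and a blur in its fidelity term, can be minimized globally by solving one convex problem. The setting is a continuous periodic planar image and a smooth point spread function supported in a disc of small radius $s$. For data with values in $[0,1]$, the only further requirement is that the length weight $\beta$ exceed a kernel-dependent multiple of $s$. The convex problem is a bilaterally constrained total variation problem with an anisotropic, spatially varying integrand, which is computed from the data by a local and geometrically convergent iteration. Thresholding any solution and moving the contours by a small precomputed offset gives a global minimizer, and every global minimizer arises in this way. For nonnegative kernels the range of $\beta$ is optimal up to a constant among convex formulations that commute with translations. For small $\beta$, no such formulation exists for an untruncated Gaussian, however narrow.

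## 1 Introduction

Many images that have to be segmented are also blurred. When the sharp image has two gray levels, as printed text does, deblurring and segmentation are the same task. It is then natural to ask for one variational model which performs both and which can be minimized globally.

Krishnan, Pham and Yip [17] observed that total variation (TV) deblurring [20] and the convex form of two-phase Mumford-Shah segmentation [7, 18] are instances of one bilaterally constrained problem, and they gave a fast solver for it. However, their segmentation instance contains no blur, and their deblurring instance need not return a segmentation. This paper treats the model that has both features.

### 1.1 The Bilaterally Constrained Deblurring Model

Images are functions on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$. Let $k\in C^\infty(\mathbb R^2)$ be supported in the closed unit disc, with $\int k=1$. The blur $K$ is convolution with $s^{-2}k(\cdot/s)$. Given $f\in L^2(\mathbb T)$ and $\beta>0$, the continuous version of the deblurring model in [17] is

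$$\min_{0\le u\le1}\ \frac12\|Ku-f\|^2+\beta\int|Du|. \tag{1}$$

This problem is convex, but its solutions can be gray. For $f\equiv1/3$, the solution is $u\equiv1/3$.

### 1.2 The Two-Phase Mumford-Shah Model with Blur

Restricting (1) to indicator functions gives

$$F^{\rm MS}(E)=\frac12\|K\chi_E-f\|^2+\beta\operatorname{Per}(E). \tag{2}$$

Any two fixed gray levels $c_1\ne c_2$ reduce to this case if we replace $f$ by $(f-c_2)/(c_1-c_2)$ and $\beta$ by $\beta/(c_1-c_2)^2$.

For $K=I$, this is the model of Chan and Vese [8]. Chan, Esedoğlu and Nikolova [7] proved that its global minimizers are obtained by thresholding the solutions of

$$\min_{0\le u\le1}\ \beta\int|Du|+\int\Big(\frac12-f\Big)u. \tag{3}$$

Their argument extends to weighted and to direction-dependent lengths [6, 22]. It depends on the fidelity term being linear in $\chi_E$. With blur, the fidelity term $D(E)=\frac12\|K\chi_E-f\|^2$ satisfies

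$$D(E\cup F)+D(E\cap F)-D(E)-D(F)=\langle K\chi_{E\setminus F},K\chi_{F\setminus E}\rangle .$$

The right-hand side is positive for two small nearby discs with disjoint closures. Hence (2) is not submodular, for any $\beta$, and no convex functional with a coarea formula agrees with it on all sets. The same obstruction prevents a direct use of graph cuts [16].

Existing methods for joint deblurring and segmentation use local descent [4, 15] or submodular approximations [19]. For general linear operators, discrete Mumford-Shah type problems are NP-hard [1]. The available guarantees concern special data. Choksi and van Gennip [10] prove recovery of one-dimensional bar codes. De Castro, Duval and Petit [11] prove that TV regularization recovers the shapes in an image when the noise is small and a non-degenerate source condition holds. We are not aware of an earlier analogue of the theorem of [7] for (2).

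We prove such an analogue for arbitrary bounded data, provided that $s$ is small and $\beta\ge C(1+\|f\|_\infty)s$. The idea is to match the energy only on critical sets. We show that the critical contours of (2) follow an ordinary differential equation, although their Euler-Lagrange equation is nonlocal. After a small offset, they become the critical contours of a local anisotropic length plus an area term, and their energy is exactly preserved.

Two ingredients come from other fields. The reduction of an equation with short delays to an ordinary differential equation goes back to Ryabov and Driver [13], see also [9]. That reductions of nonlocal variational equations inherit a Hamiltonian structure was shown in [14] and [3]. Here we construct an explicit action form for (2), convert it into a convex integrand, and identify the global minimizers.

Section 2 states the main theorem and constructs the convex problem. Section 3 proves exactness. Section 4 examines the necessity of the hypotheses.

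## 2 Main Results

### 2.1 The Convex Problem

We first define the offset. Let $a$ be a $C^1$ function with $|\nabla a|<1$, and let $E$ have a $C^2$ boundary with inner unit normal $\nu$. For $x\in\partial E$, there is a unique unit vector $m(x)$ such that $m(x)+\nabla a(x)$ is a positive multiple of $\nu(x)$. We move the boundary by

$$x\longmapsto x+a(x)m(x). \tag{4}$$

The moved curve is a branch of the envelope of the circles with centers $x\in\partial E$ and radii $|a(x)|$. Thus (4) is an erosion or dilation with variable radius. If the moved curves form the oriented boundary of a set, we call that set $O_a(E)$. The empty set and the whole torus are left unchanged.

Put

$$M=1+\max_{|\alpha|\le8}s^{|\alpha|}\|\partial^\alpha K^*f\|_\infty,\qquad \delta=\frac{sM}{\beta},\qquad \rho(\xi)=\frac14\iint k(y)k(y')\,|(y-y')\cdot\xi|\,dy\,dy'.$$

Note that $M\le C(1+\|f\|_\infty)$, with $C$ depending only on $k$.

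**Theorem 1** *Let $k$ be smooth, supported in the closed unit disc, with integral one. There are $\delta_0>0$ and $C$, depending only on $k$, with the following property. If $s\le1/300$ and $\delta\le\delta_0$, then there are a $C^1$ function $a$ and a continuous integrand $\Phi(x,\xi)\ge\beta|\xi|/2$, convex and positively one-homogeneous in $\xi$, such that:*

*(i) The minimum of $F^{\rm MS}$ equals $\frac12\|f\|^2$ plus the value of the convex problem*

$$\min_{0\le u\le1}\ \int\Phi(x,Du)+\int\Big(\frac12-K^*f\Big)u. \tag{5}$$

*(ii) For every solution $u$ of (5) and every $\mu\in[0,1)$, the set $O_a(\{u>\mu\})$ is well defined and is a global minimizer of $F^{\rm MS}$. Every global minimizer has this form.*

*(iii) The map $f\mapsto(\Phi,a)$ commutes with translations. After $j$ steps of an explicit iteration, one obtains $\Phi_j(x,\cdot)$ and $a_j(x)$ which depend only on $f$ in the disc $B(x,(5j+6)s)$ and satisfy, for $|\xi|=1$,*

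$$\beta^{-1}|\Phi-\Phi_j|+s^{-1}|a-a_j|+|\nabla a-\nabla a_j|\le Ce^{-j}.$$

*(iv) For $|\xi|=1$, we have $|\Phi(x,\xi)-\beta+s\rho(\xi)|\le C\beta\delta^2$. Moreover, $|a|\le Cs\delta^2$.*

Sets are identified up to null sets. Part (iii) shows that (5) is assembled from small patches of the data, without any knowledge of a minimizer. Part (iv) says that, to first order, blur lowers the cost of an edge with normal $\xi$ by $s\rho(\xi)$ per unit length.

It is convenient to prove (i)–(iii) for a more general problem, with $s$ as the unit of length. Until Section 4, the domain is $\mathbb T_L=\mathbb R^2/(L\mathbb Z)^2$ with $L\ge300$, and $K$ is convolution with $k$. Consider

$$J(E)=\operatorname{Per}(E)+\int_Eg\,dx+\int_{\mathbb T_L}W(y,K\chi_E(y))\,dy. \tag{6}$$

Here $g$ is smooth, $W(y,v)$ is measurable in $y$ and smooth in $v$, and

$$W(y,0)=W(y,1)=0,\qquad \|g\|_{C^8}\le\delta,\qquad |\partial_v^iW(y,v)|\le\delta(1+v^2)\quad(0\le i\le9). \tag{7}$$

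To see that (2) is a special case, write

$$\tfrac12(v-f)^2=\tfrac12f^2+\big(\tfrac12-f\big)v+\tfrac12(v^2-v).$$

After rescaling, $(F^{\rm MS}-\frac12\|f\|^2)/(\beta s)$ has the form (6) with $L=1/s$ and

$$g=\frac s\beta\Big(\frac12-K^*f\Big),\qquad W=\frac{s}{2\beta}(v^2-v). \tag{8}$$

These functions satisfy (7). An integrand $\Phi$ and an offset $a$ for (6) become $\beta\Phi(x/s,\xi)$ and $sa(x/s)$ in the original variables.

From now on, $C$ denotes constants bounded by a fixed polynomial in $\|k\|_{C^8}$. We assume that $\delta\le\delta_0$, where $1/\delta_0$ is a sufficiently large constant of this kind. No constant depends on $L$.

### 2.2 The Reduced Euler-Lagrange Equation

Let $e(\theta)=(\cos\theta,\sin\theta)$ and $n(\theta)=(-\sin\theta,\cos\theta)$. Boundary curves are oriented so that the set lies on their left. If such a curve $\gamma$ has $\gamma'=e(\vartheta)$, then $n(\vartheta)$ is the inner normal, and the Euler-Lagrange equation of (6) is

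$$\vartheta'=-g(\gamma)-\int k(y-\gamma)\,W_v(y,K\chi_E(y))\,dy. \tag{9}$$

We express the right-hand side in terms of a short arc. For $x\in\mathbb R^2$ and $\vartheta\in C([-5,5])$, let $\gamma(t)=x+\int_0^te(\vartheta)$ and define

$$V_y(x,\vartheta)=\int_{-5}^5\int_0^{10}k\big(y-\gamma(t)-r\,n(\vartheta(0))\big)\cos\big(\vartheta(t)-\vartheta(0)\big)\,dr\,dt,$$

$$N(x,\vartheta)=-g(x)-\int k(y-x)\,W_v\big(y,V_y(x,\vartheta)\big)\,dy.$$

By (7), $N$ and its Fréchet derivatives up to order eight are bounded by $C\delta$ on all of $\mathbb R^2\times C([-5,5])$.

Suppose that $|\vartheta-\vartheta(0)|\le1/100$ and $|y-x|<3$. Then the arc is a graph which cuts $B(x,4.5)$ into two parts, and this disc contains the support of $k(y-\cdot)$. The cosine is the Jacobian of $(t,r)\mapsto\gamma(t)+rn(\vartheta(0))$. Therefore

$$V_y(x,\vartheta)=\text{the integral of }k(y-\cdot)\text{ over the part of }B(x,4.5)\text{ to the left of the arc.} \tag{10}$$

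This leads to an equation for complete curves:

$$\gamma'(t)=e(\vartheta(t)),\qquad \vartheta'(t)=N\big(\gamma(t),\vartheta(t+\cdot)\big),\qquad t\in\mathbb R. \tag{11}$$

**Proposition 1** *For each $z=(x,\theta)$, Eq. (11) has exactly one solution $(\gamma_z,\vartheta_z)$ with value $z$ at $t=0$. These solutions are the orbits of a vector field $Z=(e(\theta),\kappa(x,\theta))$ on $\mathbb T_L\times S^1$, and $\|\kappa\|_{C^7}\le C\delta$.*

**Proof:** Since $N$ is bounded, every solution has finite norm $\|\vartheta\|_*=\sup_te^{-|t|}|\vartheta(t)|$. Solutions are the fixed points of the iteration

$$\gamma^j(t)=x+\int_0^te(\vartheta^j(r))\,dr,\qquad \vartheta^{j+1}(t)=\theta+\int_0^tN\big(\gamma^j(r),\vartheta^j(r+\cdot)\big)\,dr. \tag{12}$$

If two inputs are at distance $d$ in this norm, then the two arguments of $N$ differ by at most $de^{|r|}$ and $de^{5+|r|}$. Thus (12) is a contraction with ratio $C\delta$. This proves existence and uniqueness.

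Start from $\vartheta^0\equiv\theta$. We claim that

$$|\partial_z^\alpha\vartheta^j(t)|\le2e^{|\alpha||t|}\qquad(1\le|\alpha|\le8).$$

If this holds for $j$, then $|\partial_z^\alpha\gamma^j(t)|\le Ce^{|\alpha||t|}$. In each term of the chain rule for $\partial_z^\alpha N$, the orders of the inner derivatives add up to $|\alpha|$. Integrating in $r$ gives

$$|\partial_z^\alpha(\vartheta^{j+1}(t)-\theta)|\le C\delta e^{|\alpha||t|},$$

which proves the claim by induction. By the Arzelà-Ascoli theorem, the limit is $C^7$ in $z$. For $|t|\le5$, with norms taken in $z$, we obtain

$$\|\vartheta^j(t)-\theta\|_{C^7}+\|\vartheta_z(t)-\theta\|_{C^7}\le C\delta,\qquad \|\vartheta^j(t)-\vartheta_z(t)\|_{C^0}\le C(C\delta)^j. \tag{13}$$

Set $\kappa(z)=N(x,\vartheta_z)$. The same estimates give $\|\kappa\|_{C^7}\le C\delta$, and uniqueness shows that $\kappa$ is periodic in $x$ and $\theta$. A time shift of a solution is a solution. Hence uniqueness also gives $\vartheta_z'(t)=\kappa(\gamma_z(t),\vartheta_z(t))$. $\square$

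### 2.3 The Action Form

In this subsection, we construct a one-form on $\mathbb T_L\times S^1$ whose integrals over orbits reproduce the first and third terms of (6).

Fix a smooth function $H$ with $H=0$ on $(-\infty,-1]$ and $H(-t)=1-H(t)$. For each $y$, define on $U_y=\{(x,\theta):|x-y|<3\}$ the functions

$$v_y=V_y(x,\vartheta_z),\qquad w_y=W(y,v_y),\qquad q_y=W_v(y,v_y),\qquad \tau_y=H\big((x-y)\cdot e(\theta)\big).$$

By (10), $v_y$ does not change when $z$ slides along its orbit. Thus

$$Zv_y=Zw_y=Zq_y=0. \tag{14}$$

Differentiating (10) with respect to $z$ gives

$$dv_y=\int_{-5}^5k(y-\gamma_z(t))\det\big(d\gamma_z(t),\gamma_z'(t)\big)\,dt,$$

where $d$ is the differential in $z$. Let $\pi_y$ be the same integral taken over $[-5,0]$ only, and put

$$\sigma_y=d(\tau_yw_y)-q_y\pi_y,\qquad \lambda=e(\theta)\cdot dx+\int\zeta(y-x)\,\sigma_y\,dy. \tag{15}$$

Here $\zeta$ is a fixed smooth cutoff which equals one on $B(0,2)$ and is supported in $B(0,3)$. We write $dA=dx_1\wedge dx_2$, and $i_Z$ and $\mathcal L_Z$ for contraction and Lie derivative.

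**Proposition 2** *The form $\sigma_y$ vanishes where $2\le|x-y|<3$. Moreover, $\|\lambda-e(\theta)\cdot dx\|_{C^6}\le C\delta$ and*

$$i_Z(d\lambda+g\,dA)=0. \tag{16}$$

**Proof:** Let $2\le|x-y|<3$, and let $B_y$ be the closed unit disc about $y$. If the arc $\gamma_z([-5,5])$ misses $B_y$, then near $z$ we have $v_y\in\{0,1\}$, $w_y=0$ and $\pi_y=0$. Hence $\sigma_y=0$.

Suppose that the arc meets $B_y$. It stays within $0.05$ of its tangent line at $x$, so $|(x-y)\cdot n(\theta)|\le1.05$. It follows that

$$|(x-y)\cdot e(\theta)|>1.7. \tag{17}$$

The function $t\mapsto(\gamma_z(t)-y)\cdot e(\theta)$ is increasing on $[-5,5]$. If $(x-y)\cdot e(\theta)<-1.7$, then $\tau_y=0$ near $z$ and the part $t\le0$ of the arc misses $B_y$. So $\pi_y=0$ and $\sigma_y=0$. If $(x-y)\cdot e(\theta)>1.7$, then $\tau_y=1$ near $z$ and the part $t\ge0$ misses $B_y$. So $\pi_y=dv_y$ and $\sigma_y=dw_y-q_y\,dv_y=0$.

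We may therefore extend $\sigma_y$ by zero and omit $\zeta$ in (15). The $C^6$ bound follows from (7) and (13).

To prove (16), let $\phi_t$ be the flow of $Z$ and let $\alpha_y=k(y-x)\,n(\theta)\cdot dx$. Since $\det(\xi,e)=-n\cdot\xi$, we have

$$\pi_y=-\int_{-5}^0\phi_t^*\alpha_y\,dt.$$

Consequently $i_Z\pi_y=0$. On $U_y$, the point $\gamma_z(-5)$ lies outside $B_y$, and so

$$\mathcal L_Z\pi_y=-\alpha_y+\phi_{-5}^*\alpha_y=-\alpha_y.$$

Cartan's formula and (14) now give

$$i_Z\,d\sigma_y=-i_Z\,d(q_y\pi_y)=-\mathcal L_Z(q_y\pi_y)=q_y\alpha_y.$$

Also, $i_Z\,d(e\cdot dx)=\kappa\,n\cdot dx$ and $i_Z\,dA=n\cdot dx$. Adding these identities, we find

$$i_Z(d\lambda+g\,dA)=\Big(\kappa+g(x)+\int k(y-x)q_y\,dy\Big)\,n\cdot dx.$$

The bracket vanishes by the definition of $\kappa$. $\square$

### 2.4 The Offset and the Integrand

The action form of an anisotropic length has no $d\theta$ component. We can remove this component by subtracting an exact form only if its integral over each circle $\{x\}\times S^1$ is zero. The offset is chosen to achieve this.

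For $|r|\le1$, let $c_{x,r}$ be the loop $\theta\mapsto(x+rn(\theta),\theta)$, and set

$$I(x,r)=\int_{c_{x,r}}\lambda+\int_0^{2\pi}\!\!\int_0^rg(x+tn(\theta))\,t\,dt\,d\theta.$$

The form $e\cdot dx$ contributes $-2\pi r$, so $\|I+2\pi r\|_{C^6}\le C\delta$. Hence the scalar equation

$$I(x,a(x))=0 \tag{18}$$

has a unique solution in $[-1,1]$. The implicit function theorem gives $\|a\|_{C^6}\le C\delta$. Define

$$\Psi(x,\theta)=(x+a(x)n(\theta),\theta),\qquad \eta=\int_0^{a(x)}g(x+tn(\theta))\,\big(t\,d\theta-e(\theta)\cdot dx\big)\,dt. \tag{19}$$

The map $\Psi$ is a diffeomorphism, within $C\delta$ of the identity in $C^6$. If $h(t,x,\theta)=x+ta(x)n(\theta)$, then $\eta=\int_0^1i_{\partial_t}h^*(g\,dA)\,dt$. The homotopy formula therefore gives

$$d\eta=\Psi^*(g\,dA)-g\,dA. \tag{20}$$

Let $\hat Z$ be the pullback of $Z$ by $\Psi$. It is within $C\delta$ of $(e(\theta),0)$ in $C^1$.

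**Proposition 3** *There are functions $P$ and $S$ on $\mathbb T_L\times S^1$, with values in $\mathbb R^2$ and $\mathbb R$, such that*

$$\Psi^*\lambda+\eta=P\cdot dx+dS,\qquad \|P-e(\theta)\|_{C^4}\le C\delta. \tag{21}$$

*The kernel of $\Omega=d(P\cdot dx)+g\,dA$ is spanned by $\hat Z$.*

**Proof:** Write $\Psi^*\lambda+\eta=p\cdot dx+Q\,d\theta$. Then $p-e(\theta)$ and $Q$ are bounded by $C\delta$ in $C^5$. By (18) and (19),

$$\int_0^{2\pi}Q\,d\theta=I(x,a(x))=0.$$

Thus $S(x,\theta)=\int_0^\theta Q(x,t)\,dt$ is periodic in $\theta$, and $P=p-\nabla_xS$ satisfies (21).

By (20), $\Omega=\Psi^*(d\lambda+g\,dA)$, so (16) gives $i_{\hat Z}\Omega=0$. The form $\Omega$ is close to $d(e\cdot dx)$ and hence vanishes nowhere. A nonzero two-form in dimension three has a one-dimensional kernel. $\square$

We now define

$$\varphi(x,\xi)=\max_\theta P(x,\theta)\cdot\xi,\qquad \Phi(x,\xi)=\varphi\big(x,(\xi_2,-\xi_1)\big),\qquad \hat J(u)=\int\Phi(x,Du)+\int gu. \tag{22}$$

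The integrands are convex and positively one-homogeneous in $\xi$, being maxima of linear functions. We write $\hat J(E)$ for $\hat J(\chi_E)$. The rotation in (22) takes the inner normal to the tangent, so each boundary curve contributes $\int\varphi(\gamma,\gamma')\,dt$ to $\hat J(E)$.

For $\xi\ne0$, (21) shows that the maximum is attained at the unique angle $\Theta(x,\xi)$ satisfying

$$\partial_\theta P(x,\Theta)\cdot\xi=0,\qquad e(\Theta)\cdot\xi>0. \tag{23}$$

By the implicit function theorem, $\Theta$ is $C^3$, and $\Phi$ is within $C\delta$ of $|\xi|$ in $C^3$ near $|\xi|=1$. In particular, $\Phi\ge|\xi|/2$, and $\Phi$ is elliptic: its Hessian in $\xi$ is positive definite on the line orthogonal to $\xi$.

### 2.5 The Segmentation Procedure

The complete procedure is as follows.

1. Compute the arcs $(\gamma_z,\vartheta_z)$ on $[-5,5]$ by the iteration (12).
2. Form $\lambda$ by (15), and solve (18) for $a$.
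3. Form $P$ as in Proposition 3, and $\Phi$ by (22).
4. Minimize the convex functional $\hat J$ subject to $0\le u\le1$.
5. Threshold the solution and apply the offset (4).

Only Step 4 is a global computation, as the next proposition shows. Let $\lambda_j$, $a_j$, $P_j$ and $\Phi_j$ be the results of Steps 2 and 3 when $(\gamma^j,\vartheta^j)$ replaces the exact arc. They are well defined and obey the same norm bounds, since these bounds used only (7) and (13).

**Proposition 4** *The construction commutes with translations. The values $\Phi_j(x,\cdot)$ and $a_j(x)$ depend only on $g$ and $W$ over $B(x,5j+5)$. For $|\xi|=1$,*

$$|\Phi-\Phi_j|+\|a-a_j\|_{C^1}\le Ce^{-j},\qquad |\Phi-\Phi_0|+\|a-a_0\|_{C^1}\le C\delta^2.$$

**Proof:** None of the formulas refers to an origin in the $x$-plane, which gives the first assertion. By induction in (12), $\vartheta^j$ on $[-5,5]$ depends only on the data within distance $5j+1$ of the initial point. Steps 2 and 3 at $x$ use only initial points in $B(x,2)$ and data in $B(x,5)$. This gives the second assertion.

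Let $d_j=\sup_{|t|\le5}\|\vartheta^j(t)-\vartheta_z(t)\|_{C^3}$. By (13), $d_0\le C\delta$. Interpolating between the two bounds in (13) gives $d_j\le C(C\delta)^{j/2}\le Ce^{-j}$.

Formula (15) involves one $z$-derivative of the arcs and carries a factor $\delta$ from (7). Thus $\|\lambda-\lambda_j\|_{C^2}\le C\delta d_j$. We pass in turn through (18), (19) and the definition of $P$. This gives the bound $C\delta d_j$ for $a-a_j$ in $C^2$, for the difference of the forms $\Psi^*\lambda+\eta$ in $C^1$, and for $P-P_j$ in $C^0$. Each step is Lipschitz in these norms, because all the functions involved are bounded with at least one more derivative. Finally, $|\Phi-\Phi_j|\le\|P-P_j\|_{C^0}$ for $|\xi|=1$. $\square$

**Proposition 5** *For the data (8), we have $a_0=0$ and $|\Phi_0(x,\xi)-1+(s/\beta)\rho(\xi)|\le C\delta^2$ for $|\xi|=1$.*

**Proof:** For $j=0$ the arcs are straight, and $W$ does not depend on $y$. Hence

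$$\lambda_0=e\cdot dx+p(\theta)\cdot dx+Q(\theta)\,d\theta,\qquad \|p\|_{C^1}\le C\delta.$$

Under the reversal $\theta\mapsto\theta+\pi$, the quantities $v_y,\ w_y,\ q_y,\ \tau_y,\ \pi_y$ pull back to

$$1-v_y,\qquad w_y,\qquad -q_y,\qquad 1-\tau_y,\qquad \pi_y-dv_y.$$

Thus $\sigma_y$ pulls back to $-\sigma_y$, and $Q(\theta+\pi)=-Q(\theta)$. It follows that $I(x,0)=0$. Therefore $a_0=0$ and $P_0=e+p$, which gives

$$\Phi_0(x,n(\theta))=1+p(\theta)\cdot e(\theta)+O(\delta^2).$$

Let $v(r)=\int_{\{y\cdot n<r\}}k(y)\,dy$ be the blurred profile of a straight edge with normal $n=n(\theta)$. Evaluating (15) on the vector $(e,0)$, we obtain

$$p\cdot e=\int w_y\,H'((x-y)\cdot e)\,dy=-\frac{s}{2\beta}\int_{\mathbb R}v(1-v)\,dr=-\frac s\beta\,\rho(n).$$

The last equality uses $\int v(1-v)\,dr=\iint k(y)k(y')\,((y'-y)\cdot n)_+\,dy\,dy'$. $\square$

## 3 Exactness Analysis

In this section, we prove that the procedure returns exactly the global minimizers of (6). We use the planar case of the regularity theory for almost minimizers of elliptic integrands [5, 21]; see [12] for this formulation. The singular set is empty in the plane.

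**Theorem 2** *Let $\Phi(x,\xi)$ be convex and positively one-homogeneous in $\xi$, and positive, $C^3$ and elliptic for $\xi\ne0$. Suppose that $E\subset\mathbb T_L$ has finite perimeter and that, for some $\Lambda$,*

$$\int\Phi(x,D\chi_E)\le\int\Phi(x,D\chi_F)+\Lambda|E\triangle F|\qquad\text{for all }F.$$

*Then $E$ has a representative whose boundary is a finite, possibly empty, union of disjoint embedded closed $C^1$ curves.*

We call a set *$R$-regular* if it has a $C^2$ boundary with curvature at most $10^{-3}$ in absolute value, and any two boundary points at distance less than $R$ are joined by a boundary arc of length less than $2R$. We call it a *$Z$-set* if its oriented boundary curves are the one-to-one projections of closed orbits of $Z$. We define *$\hat Z$-sets* in the same way.

The next four lemmas establish the following facts:

1. minimizers of $J$ and of $\hat J$ are 10-regular;
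2. they are $Z$-sets and $\hat Z$-sets respectively;
3. on such sets, the energies are integrals of the action forms;
4. the offset passes between the two kinds of sets and preserves the energy.

**Lemma 1** *A set with $C^2$ boundary which is critical for $\hat J$ is a $\hat Z$-set. If $\hat E$ is a $\hat Z$-set with orbits $\hat\Gamma$, then*

$$\hat J(\hat E)=\int_{\hat\Gamma}P\cdot dx+\int_{\hat E}g. \tag{24}$$

**Proof:** Lift each boundary curve $\gamma$ to $\Gamma=(\gamma,\Theta(\gamma,\gamma'))$. By (22), the identity (24) holds for these lifts. If the boundary is varied with velocity $\xi$, then the lifts vary with some velocity $(\xi,\xi_\theta)$, and the derivative of $\hat J$ is

$$\int\Omega\big((\xi,\xi_\theta),\Gamma'\big)\,dt.$$

By (23), $\Omega(\partial_\theta,\Gamma')=\partial_\theta P\cdot\gamma'=0$. Since $\xi$ is arbitrary, a critical set satisfies $i_{\Gamma'}\Omega=0$. By Proposition 3, $\Gamma'$ is a multiple of $\hat Z$. The multiple is positive by (23).

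Conversely, an orbit $(\gamma,\theta)$ of $\hat Z$ satisfies $\partial_\theta P\cdot\gamma'=\Omega(\partial_\theta,\hat Z)=0$ and $e(\theta)\cdot\gamma'>0$. It is therefore the lift of its projection, and (24) follows. $\square$

**Lemma 2** *Both $J$ and $\hat J$ have minimizers among sets, and all these minimizers are 10-regular.*

**Proof:** In both functionals, the terms other than the length change by at most $C\delta|E\triangle F|$ when $E$ is replaced by $F$. Existence follows from compactness in $BV$ and lower semicontinuity [2], and Theorem 2 applies to every minimizer $E$.

Write $\partial E$ locally as a $C^1$ graph. The weak Euler-Lagrange equation says that the derivative of the length integrand with respect to the slope is $C^1$ along the graph. By ellipticity the slope is $C^1$, so $\partial E$ is $C^2$. Its curvature is at most $C\delta$, by (9) for $J$ and by Lemma 1 for $\hat J$.

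Suppose that $x,x'\in\partial E$ are at distance less than 10 but are not joined by an arc of length less than 20. Consider the boundary arcs of length 180 centered at $x$ and $x'$. They are embedded, because they are almost straight and $L\ge300$. They are also disjoint. Otherwise an almost straight arc of length at most 180 would join $x$ to $x'$, and since its chord is shorter than 10, its length would be less than 20.

Choose $r\in[100,101]$ such that $\partial E$ meets $\partial B(x,r)$ in a set of length zero, and put $B=B(x,r)$. The length of $\partial E$ in $B$ is at least 360. One of the sets $E\cup B$ and $E\setminus B$ has boundary length at most $\pi r<318$ in the closure of $B$. Minimality gives

$$360(1-C\delta)\le318(1+C\delta)+C\delta,$$

which is false for small $\delta$. $\square$

**Lemma 3** *Every minimizer of $J$ is a $Z$-set. If $E$ is a 5-regular $Z$-set with orbits $\Gamma$, then*

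$$J(E)=\int_\Gamma\lambda+\int_Eg. \tag{25}$$

**Proof:** Short boundary arcs are almost straight, so a 10-regular set is 5-regular. Let $E$ be 5-regular and $x\in\partial E$. Then $\partial E\cap B(x,4.5)$ lies in the boundary arc of length 10 centered at $x$. If $\vartheta$ is the tangent angle of this arc, (10) gives

$$V_y(x,\vartheta)=K\chi_E(y)\qquad\text{for }|y-x|<3. \tag{26}$$

For a minimizer, (9) therefore becomes (11), and Proposition 1 shows that $E$ is a $Z$-set.

Now let $E$ be any 5-regular $Z$-set. The form $e\cdot dx$ integrates over $\Gamma$ to $\operatorname{Per}(E)$. By (14), (26) and $i_Z\pi_y=0$,

$$\int_\Gamma\sigma_y=W(y,K\chi_E(y))\int_{\Gamma\cap U_y}d\tau_y.$$

If $\partial E$ misses the closed unit disc about $y$, then $K\chi_E(y)\in\{0,1\}$ and $W(y,K\chi_E(y))=0$.

Otherwise, $\partial E\cap B(y,3)$ lies in one boundary arc of length 10. Along this arc $|\gamma-y|^2$ is convex, so the intersection is a single subarc. By (17), $\tau_y=0$ where it enters $B(y,3)$ and $\tau_y=1$ where it leaves.

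In both cases, $\int_\Gamma\sigma_y=W(y,K\chi_E(y))$. Integrating in $y$ proves (25). $\square$

**Lemma 4** *If $\hat E$ is a 10-regular $\hat Z$-set, then $E=O_a(\hat E)$ is a well-defined 5-regular $Z$-set. If $E$ is a 10-regular $Z$-set, then $E=O_a(\hat E)$ for a 5-regular $\hat Z$-set $\hat E$. In both cases $\Psi$ maps the orbits of $\hat E$ to those of $E$, and $J(E)=\hat J(\hat E)$.*

**Proof:** Sets without boundary are covered by $W(y,0)=W(y,1)=0$. For the other sets, apply $\Psi$ or $\Psi^{-1}$ to the given orbits and project the results to $\mathbb T_L$. The new parametrized curves are within $C\delta$ of the old ones in $C^1$, and their curvature is at most $C\delta$.

The boundary of a 10-regular set has a tubular neighborhood of half-width one. Indeed, two intersecting normal segments of length at most one would have their feet on one short arc, which the curvature bound excludes. Each new curve is therefore a normal graph of height at most $C\delta$ over the corresponding old curve. Hence the new curves are embedded and disjoint, and they form the oriented boundary of a set.

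Two new points at distance less than 5 come from old points at distance less than 6. The old points are joined by an arc of length less than 7, whose image has length less than 10. Thus the new set is 5-regular.

Next we identify the displacement. Along an orbit $(x(t),\theta(t))$ of $\hat Z$, the point $x+a(x)n(\theta)$ has velocity $e(\theta)$. Taking the inner product with $n(\theta)$ gives

$$\big(n(\theta)+\nabla a(x)\big)\cdot x'=0.$$

Since $x'$ is close to $e(\theta)$, the vector $n(\theta)+\nabla a(x)$ is a positive multiple of the inner normal of $\hat E$. So $n(\theta)$ is the vector $m$ in (4), and $E=O_a(\hat E)$.

The homotopy $h$ of Section 2.4 carries $\partial\hat E$ to $\partial E$ inside the tubular neighborhood, on which $g\,dA$ is exact. By Stokes' theorem,

$$\int_Eg-\int_{\hat E}g=\int_{\hat\Gamma}\eta.$$

Using (25), (21) and (24), and the fact that the orbits are closed, we conclude that

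$$J(E)=\int_{\hat\Gamma}(\Psi^*\lambda+\eta)+\int_{\hat E}g=\int_{\hat\Gamma}P\cdot dx+\int_{\hat E}g=\hat J(\hat E).\qquad\square$$

The lemmas combine to give exactness for the general problem.

**Theorem 3** *Assume (7), $L\ge300$ and $\delta\le\delta_0$. Then $\min_EJ(E)=\min_{0\le u\le1}\hat J(u)$. The map $O_a$ is a bijection from the sets minimizing $\hat J$ onto the minimizers of $J$. If $u$ minimizes $\hat J$ subject to $0\le u\le1$, then so does $\chi_{\{u>\mu\}}$ for every $\mu\in[0,1)$.*

**Proof:** By Lemmas 1 and 2, a set $\hat E$ minimizing $\hat J$ is a 10-regular $\hat Z$-set. Lemma 4 gives $J(O_a(\hat E))=\hat J(\hat E)$. By Lemmas 2 and 3, a minimizer $E$ of $J$ is a 10-regular $Z$-set. Lemma 4 gives a set $\hat E$ with $O_a(\hat E)=E$ and $\hat J(\hat E)=J(E)$.

Thus the two minima over sets are equal, and both constructions send minimizers to minimizers. They are inverse to each other because $\Psi$ is a diffeomorphism.

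The remaining step is the argument of [7]. For $0\le u\le1$, the coarea formula gives

$$\hat J(u)=\int_0^1\hat J(\{u>\mu\})\,d\mu.$$

Hence the minima over functions and over sets agree, and almost every superlevel set of a minimizer is a minimizer. Letting such levels decrease to a given $\mu\in[0,1)$ and using lower semicontinuity covers every level. $\square$

Theorem 1 follows by returning to the original variables. Parts (i) and (ii) come from Theorem 3, part (iii) from Proposition 4, and part (iv) from Propositions 4 and 5. The radius in (iii) is larger by $s$ because $g$ is computed from $K^*f$.

## 4 Sharpness of the Hypotheses

We return to the unit torus. For given $K$ and $\beta$, a *covariant convex formulation* is a rule which commutes with translations and assigns two objects to each $f$ with $0\le f\le1$. The first is a convex, $L^1$-lower semicontinuous functional on $\{0\le u\le1\}$ which attains a finite minimum. The second is a map from its minimizers to global minimizers of $F^{\rm MS}$. Theorem 1 provides such a rule when $s\le1/300$ and $\beta\ge Cs$.

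Suppose that such a rule exists and that $f$ is invariant under a closed group of translations. Averaging a minimizer of the convex functional over the group gives an invariant minimizer. Its image is an invariant minimizer of $F^{\rm MS}$. To rule out a covariant convex formulation, it is therefore enough to find data whose symmetry every minimizer breaks.

### 4.1 Small Length Weights

**Proposition 6** *Let $k$ be as in Theorem 1 and nonnegative, let $s\le1/300$, and put $c_k=\rho((1,0))>0$. If $\beta<c_ks$, then there is no covariant convex formulation.*

**Proof:** Take $f\equiv1/2$. The only sets invariant under all translations are $\emptyset$ and $\mathbb T$, and both have energy $1/8$. By the computation in Proposition 5, the strip $\{0<x_1<1/2\}$ has energy $1/8+2(\beta-c_ks)$, which is smaller. $\square$

### 4.2 Gaussian Blur

In this subsection, $K$ is convolution with the periodized Gaussian of standard deviation $s$.

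**Proposition 7** *If $0<s<\beta\le10^{-3}$, then there is no covariant convex formulation.*

**Proof:** Let $T$ be the translation by $(1/2,0)$, and let $A$ be the union of two discs of radius $8\beta$ which are exchanged by $T$. For $f=t\chi_A$ with $0\le t\le1$, put

$$G_t(E)=F^{\rm MS}(E)-F^{\rm MS}(\emptyset)=\beta\operatorname{Per}(E)+\tfrac12\|K\chi_E\|^2-t\langle K\chi_E,\chi_A\rangle.$$

The function $t\mapsto\min G_t$ is continuous and nonincreasing, and it vanishes at $t=0$. Since $\|K\chi_A-\chi_A\|^2\le\|K\chi_A-\chi_A\|_{L^1}\le2s\operatorname{Per}(A)$, we have

$$G_1(A)\le32\pi\beta(\beta+s)-64\pi\beta^2<0.$$

Let $t_0<1$ be the largest $t$ with $\min G_t=0$. Suppose that $t_0<t\le1$ and that $E$ is a $T$-invariant minimizer. Then $G_t(E)<0$.

Comparison with $\emptyset$ gives $\operatorname{Per}(E)\le64\pi\beta<1/4$ and $|E|\le\|K\chi_E\|\le2\|f\|<1/2$. By Theorem 2, $E$ is bounded by finitely many curves. Each encloses a disc of diameter less than $1/8$, and $E$ lies in the union of these discs. Hence $T$ fixes no component of $E$, and $E=E_1\cup TE_1$ for a union $E_1$ of half of the components.

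From $G_t(E)<0$ and the isoperimetric inequality,

$$\beta\operatorname{Per}(E)\le|E|\le\frac{\operatorname{Per}(E)^2}{4\pi}.$$

It follows that $|E_1|\ge2\pi\beta^2$. If $m_0>0$ is the minimum of the periodized Gaussian, then

$$G_t(E)=2G_t(E_1)+\langle K\chi_{E_1},K\chi_{TE_1}\rangle\ge-2(t-t_0)+(2\pi\beta^2m_0)^2.$$

This is positive for $t$ close to $t_0$, a contradiction. For such $t$, no minimizer is $T$-invariant. $\square$

The obstruction comes from the Gaussian tail, and its cost in energy is very small.

**Proposition 8** *There are absolute constants $c,C>0$ with the following property. Let $0\le f\le1$ and $Cs\le\beta\le1$. Applying Theorem 1 to a suitably truncated Gaussian gives a set $E$ such that, for the untruncated Gaussian,*

$$F^{\rm MS}(E)\le\min F^{\rm MS}+C\exp\big(-(\beta/s)^c\big).$$

**Proof:** Cut the Gaussian off smoothly between the radii $Rs/2$ and $Rs$, and normalize it to have integral one. This changes the kernel by at most $Ce^{-R^2/8}$ in $L^1$. It therefore changes $F^{\rm MS}$ by at most $Ce^{-R^2/8}$, uniformly over all sets.

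Rescaled to the unit disc, the truncated kernel has $C^8$ norm at most $CR^{10}$. Both $M$ and $1/\delta_0$ are bounded by polynomials in this norm. Hence Theorem 1 applies, with support radius $Rs$, when $R=(\beta/s)^c$, $c$ is small and $\beta/s$ is large. Since $e^{-R^2/8}\le Ce^{-R}$, the assertion follows. $\square$

## 5 Conclusion

For a smooth blur supported in a small disc of radius $s$, and for $\beta\ge C(1+\|f\|_\infty)s$, planar two-phase Mumford-Shah segmentation with fixed gray levels is equivalent to a bilaterally constrained convex TV problem. The equivalence holds although the energy is not submodular, and it needs no assumption on the geometry of the data or on uniqueness of minimizers. In the primal-dual form of [17], the change amounts to smoothing the data by $K^*$ and replacing the unit disc that constrains the dual variable by a locally computed convex set.

The result is proved in the continuous setting and for exact solutions of the convex problem. We have not optimized the constants or analyzed discretization errors. Kernels with jumps, such as an ideal out-of-focus blur, are not covered. The reduction to an ordinary differential equation is specific to curves, so the corresponding question for three-dimensional images remains open.
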